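# Epochs versus Secrecy in Private Non-convex ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a private optimizer can gain by keeping its data order secret. We study smooth non-convex Empirical Risk Minimization (ERM) with $N$ examples in $d$ dimensions. Consider methods whose iterates are $(\epsilon,\delta)$-differentially private, which run for $E$ epochs, and which hide $H\le E$ bits per example about when that example is used. Under mild conditions and up to logarithmic factors, the smallest gradient norm they can guarantee is

$$\frac{d^{1/4}}{\sqrt N\,\big(E(H+\epsilon^2)\big)^{1/4}}+\frac{d^{1/3}}{(\epsilon N)^{2/3}}+\frac1{(NE)^{1/3}}.$$

The lower bound allows arbitrary noise and arbitrary computation. It shows that correlated noise cannot replace privacy amplification: in high dimension and at constant $\epsilon$, giving up a secret order squares the number of epochs needed. The upper bound comes from an amplification theorem for tree-aggregated momentum.

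## 1 Introduction

A model trained on medical, financial or behavioral records can reveal those records, even when names have been removed. Differential privacy [Dwork et al., 2006] rules this out by limiting the influence of any one record on what is released.

**Definition 1** (Differential Privacy). Distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(\mathcal E)\le e^\epsilon P'(\mathcal E)+\delta$ and $P'(\mathcal E)\le e^\epsilon P(\mathcal E)+\delta$ for all events $\mathcal E$. An algorithm is *$(\epsilon,\delta)$-DP* if its output distributions are $(\epsilon,\delta)$-close on any two datasets that differ in one example.

Given examples $x_1,\dots,x_N$, we look for a point $w\in\mathbb R^d$ at which the empirical loss

$$F(w)=\frac1N\sum_{i=1}^N f(w,x_i)$$

has a small gradient. Following Tran and Cutkosky [2022], we require the whole sequence of iterates to be private. Write $\alpha=\sqrt d/(\epsilon N)$.

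Early algorithms for this problem reach gradient norm $\tilde O(\sqrt\alpha)$ [Zhang et al., 2017, Wang et al., 2017]. Tran and Cutkosky [2022] and Arora et al. [2023] improved the exponent to $2/3$. Lowy et al. [2024] do better when $d<\epsilon N$, using exponential time. The two $\alpha^{2/3}$ algorithms obtain privacy in different ways. Arora et al. draw secret minibatches and rely on *amplification*. Tran and Cutkosky add *correlated noise* through tree-aggregation, so their method stays private when the data order is announced. It takes $\alpha^{-4/3}$ epochs. They ask whether it can be made faster, whether it can be combined with amplification, and whether that would improve the rate.

These questions reflect a choice that arises throughout private training. Secret sampling is hard to enforce in federated systems and large data pipelines, and correlated noise was proposed as a substitute [Kairouz et al., 2021]. Intermediate schemes make one secret choice per example and reuse it in every epoch [Choquette-Choo et al., 2024]. Existing comparisons analyze particular mechanisms [Choquette-Choo et al., 2023, Chua et al., 2024], which leaves open whether a better mechanism could do without secrecy. The closest lower bound we know is that of Menart and Nikolov [2025]. It counts gradient queries for non-smooth convex losses when the oracle's answers are themselves private.

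**Contributions.** We measure the secrecy of a method by the entropy $H$ of the times at which an average example is used. Define

$$\Gamma(E,H)=\underbrace{\frac{d^{1/4}}{\sqrt N\,(E(H+\epsilon^2))^{1/4}}}_{\Gamma_1}+\underbrace{\frac{d^{1/3}}{(\epsilon N)^{2/3}}}_{\Gamma_2}+\underbrace{\frac1{(NE)^{1/3}}}_{\Gamma_3}.$$

We prove that every method with $E$ epochs and secrecy $H$ has error $\Omega(\Gamma)$ (Theorem 6), and we give a matching algorithm (Theorems 4 and 5). The main result is the term $\Gamma_1$, which says that epochs and secret bits matter through their product. The other two terms are expected and come from the same proof. The term $\Gamma_3$ is the non-private cost [Arjevani et al., 2023], and $\Gamma_2$ was anticipated by an informal argument of Arora et al. [2023].

For constant $\epsilon$ and $N\le d\le N^2$, the result reads as follows, up to logarithms. Each row is a lower bound for every method using that kind of order. Our algorithm attains it with the same amount of secrecy.

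| Data order | $H$ | Best error after $E$ epochs | Epochs to reach $\alpha^{2/3}$ |
|---|---|---|---|
| Public | $0$ | $\sqrt\alpha\,E^{-1/4}+\alpha^{2/3}$ | $\alpha^{-2/3}$ |
| One secret shuffle, reused | $1$ | $\sqrt\alpha\,E^{-1/4}+\alpha^{2/3}$ | $\alpha^{-2/3}$ |
| $h\le\alpha^{-1/3}$ secret shuffles | $h$ | $\sqrt\alpha\,(Eh)^{-1/4}+\alpha^{2/3}$ | $\alpha^{-2/3}/h$ |
| Unrestricted | $E$ | $\sqrt\alpha\,E^{-1/2}+\alpha^{2/3}$ | $\alpha^{-1/3}$ |

This answers the three questions above. The $\alpha^{-4/3}$ epochs can be cut to $\alpha^{-2/3}$ without amplification, and no further. Amplification can be combined with tree-aggregated momentum. It lowers the number of epochs to $\alpha^{-1/3}$ but does not change the final rate. To our knowledge, this is the first polynomial separation between public and secret data orders that holds for arbitrary noise mechanisms.

**Organization.** Section 2 defines the model. Section 3 presents the algorithm with its privacy and utility guarantees. Section 4 presents the lower bound, and Section 5 discusses limitations. Full proofs are in the appendix.

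## 2 Preliminaries

**Assumptions.** Each $f(\cdot,x)$ is $G$-Lipschitz and $L$-smooth in the Euclidean norm. A dataset is *admissible* if $F(0)-\inf F\le R$. We treat $G,L,R$ as constants and set them to $1$. Methods are black-box, so an example may be any $1$-Lipschitz, $1$-smooth function. We assume $N\ge3$, $E\ge1$, $\epsilon\le1$ and $\delta\le1/N$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(N/\delta)$. Entropy $\mathsf H$ is measured in nats.

**Iterative methods.** We use the following model.

**Definition 2.** An *iterative method* has a public random seed $\omega$ and private coins, and runs for $S\le N^{10}$ rounds. In round $s$ it publishes a point $w_s$ and then *visits* some examples, one at a time. A visit to example $i$ returns the value and gradient of $f(\cdot,x_i)$ at $w_1,\dots,w_s$. Every choice may depend arbitrarily on all earlier answers. The output is one of the published points.

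Let $\Pi=(\omega,w_1,\dots,w_S)$, and let $T_i$ be the set of rounds in which example $i$ is visited. The method

- is *$(\epsilon,\delta)$-DP* if $\Pi$ is;
- uses at most *$E$ epochs* if $\sum_i|T_i|\le EN$ always;
- has *secrecy* at most $H$ if $\frac1N\sum_i\mathsf H(T_i\mid\Pi)\le H$ under every distribution on datasets.

The internal state and the gradient estimates need not be private. The algorithms of Tran and Cutkosky [2022] have secrecy $0$, because their permutations can be placed in $\omega$. A method that draws $h$ secret permutations has secrecy at most $h\log N$. Every method has secrecy $O(E\log N)$, since writing $T_i$ as a terminated list gives $\mathsf H(T_i)\le(1+\mathbb E|T_i|)\log(S+1)$.

**Tree-aggregation.** Let $m$ be a power of two and let $g_0,\dots,g_{m-1}$ be a stream of vectors. As soon as a dyadic interval is complete, we release the sum of the $g_j$ over it plus fresh $\mathcal N(0,\sigma^2I)$ noise [Dwork et al., 2010a, Chan et al., 2011]. Each $g_j$ lies in $r=1+\log_2m$ such nodes. Each prefix sum is estimated by adding at most $r$ released nodes.

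## 3 Keyed Momentum Aggregation

The algorithm is normalized SGD, run in $k$ blocks of path length at most $1$. Each block starts with a fresh gradient estimate and updates it with gradient differences, as in SPIDER [Fang et al., 2018]. Smoothness makes these differences small, so tree-aggregation releases their running sum cheaply. This observation is due to Tran and Cutkosky [2022]; see also Arora et al. [2023].

The new part is the sampling rule. Each example has a public random *label* at every step and a secret *key*. It is used exactly when its label equals its key. The labels are fresh, so the minibatches are independent whatever the keys are. The keys are redrawn only $h$ times, so little needs to be kept secret.

---

**Algorithm 1** Keyed normalized SGD

**Input:** integers $E\ge1$ and $0\le h\le E\le k\le N$, noise level $\sigma$.

1. Set $K=\lceil k/E\rceil$, $\bar h=\max(h,1)$ and $b=24+\lceil5\log_2N\rceil$. Let $m$ be the power of two in $[k,2k)$. Split the blocks $1,\dots,k$ into $\bar h$ consecutive *periods* of at most $\lceil k/\bar h\rceil$ blocks.
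2. For each example $i$ and block $t$, draw independent public labels $\ell_{i,t,0}\sim\mathrm{Unif}[K]$ and $\ell_{i,t,j}\sim\mathrm{Unif}[Km]$ for $1\le j<m$.
3. Return $0$ unless the labels of every example are *balanced*:
   - in each block, at most $b$ of them lie in $[K]$;
   - in each period, each value in $[K]$ occurs at most $bE/\bar h$ times.
4. If $h\ge1$, give each example an independent secret uniform key in $[K]$ for each period. If $h=0$, set all keys to $1$.
5. Set $w_{1,0}=0$. For $t=1,\dots,k$ and $j=0,\dots,m-1$:
   - Publish $w_{t,j}$. Let $I$ be the set of examples $i$ whose current key equals $\ell_{i,t,j}$.
   - If $j=0$, set $g_0=\frac KN\sum_{i\in I}\nabla f(w_{t,0},x_i)$ and start a new tree.
   - If $j\ge1$, set $g_j=\frac{Km}N\sum_{i\in I}\big(\nabla f(w_{t,j},x_i)-\nabla f(w_{t,j-1},x_i)\big)$.
   - Let $\hat m_{t,j}$ be the tree estimate of $g_0+\dots+g_j$.
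   - Set $w_{t,j+1}=w_{t,j}-\frac1m\,\hat m_{t,j}/\|\hat m_{t,j}\|$, with $0/0=0$ and $w_{t+1,0}=w_{t,m}$.
6. Return a uniformly random published point $\hat w$.

---

The privacy analysis rests on the next lemma. It is a form of amplification by a random choice of participation times, an idea from Balle et al. [2020] and Choquette-Choo et al. [2024]. It allows the contributions under different keys to be adaptive and to share tree nodes.

**Lemma 3.** Let $P$ be the law of a finite sequence

$$y_\nu=\phi_\nu+\Delta^{(J)}_\nu+\mathcal N(0,\sigma^2I),$$

where $J\sim\mathrm{Unif}[K]$ is drawn once and $\phi_\nu,\Delta_\nu^{(j)}$ are functions of $y_{<\nu}$. Let $P_0$ be the law with every $\Delta$ replaced by $0$. Suppose that $\sigma^2\ge V$ and that, always,

$$\max_j\sum_\nu\|\Delta^{(j)}_\nu\|^2\le V,\qquad\sum_\nu\Big(\sum_j\|\Delta_\nu^{(j)}\|\Big)^2\le KV.\tag{1}$$

Then for $0<a\le1/2$, the laws $P$ and $P_0$ are $(2a,2\sqrt\beta)$-close, where

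$$\beta=Ke^{-\sigma^2/(2V)}+2e^{-a^2K\sigma^2/(2e^2V)}.$$

**Theorem 4** (Privacy guarantee). Let $V=rb^2(E/\bar h)(K/N)^2$, and for a sufficiently large $C$ set

$$\sigma^2=CV\log^2(N/\delta)\cdot\begin{cases}1/\epsilon^2&\text{if }h=0,\\ 1+h/(K\epsilon^2)&\text{if }h\ge1.\end{cases}$$

Then Algorithm 1 is $(\epsilon,\delta)$-DP. It uses at most $bE$ epochs, evaluates at most two gradients per visit, and has secrecy at most $h\log N$.

*Proof sketch.* The noise is large enough that one period reveals little about a key. Lemma 3 then reduces the privacy loss of that period by a factor $\sqrt K$, and we compose over periods. The full proof is in Appendix A.1.

**Theorem 5** (Utility guarantee). Given integers $0\le h\le E$, let $\gamma=\Gamma(E,h)+N^{-1/2}$ and $k=\lceil1/\gamma\rceil$. Run Algorithm 1 with the noise of Theorem 4, replacing $(E,h)$ by $(k,0)$ if $E>k$. On every admissible dataset,

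$$\mathbb E\|\nabla F(\hat w)\|\le\tilde O\Big(\Gamma(E,h)+\frac1{\sqrt N}\Big).$$

The error has three parts. Optimization contributes $1/k$, sampling contributes $\sqrt{K/N}$, and the noise contributes $\sigma\sqrt{rd}$. Appendix A.2 shows that each is $\tilde O(\gamma)$.

## 4 A Matching Lower Bound

We now show that no other noise mechanism or schedule improves on Algorithm 1 by more than logarithmic factors.

**Theorem 6** (Lower bound). Suppose that $N\ge C$, $d\ge C\log N$, $N^{-1/5}\le\epsilon\le1$, $\delta\le1/N$ and $\Gamma(E,H)\ge C/\sqrt N$. For every $(\epsilon,\delta)$-DP iterative method with at most $E$ epochs and secrecy at most $H$, there is an admissible dataset on which, with probability at least $1/3$,

$$\min_s\|\nabla F(w_s)\|\ge c\,\min\{1,\Gamma(E,H)\}.$$

This remains true if visits also return derivatives of every order.

The hard loss forces the method to solve $M$ mean-estimation problems in sequence, each in almost the full dimension. Let $n=d-1$. For $t=1,\dots,M$, independently draw $\mu_t\in[-1,1]^n$ with independent coordinates satisfying

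$$(1+\mu_{t,l})/2\sim\mathrm{Beta}(M^2/2,M^2/2).$$

Given $\mu=(\mu_t)_t$, draw independent vectors $x_{i,t}\in\{\pm1\}^n$ with independent coordinates and mean $\mu_t$. Example $i$ is a loss built from $\mu$ and $(x_{i,t})_t$. Define

$$u_t=\frac{\mu_t}{\|\mu_t\|},\qquad\bar u_t=\frac M{N\sqrt n}\sum_ix_{i,t},\qquad c_0=0,\qquad c_t=c_{t-1}+80u_t,$$

and the cones

$$\mathcal C_t=\big\{v\in\mathbb R^n:\langle u_t,v-c_{t-1}\rangle>\tfrac12\|v-c_{t-1}\|\big\}.$$

We write points as $w=(\tau,v)\in\mathbb R\times\mathbb R^n$.

**Lemma 7.** There are $C^\infty$, $1$-Lipschitz, $1$-smooth losses with the following properties.

1. Every dataset above is admissible.
2. If $\|\bar u_t-u_t\|\le1/32$ for all $t$, then $\|\nabla F(\tau,v)\|\ge c/M$ whenever $v\notin\mathcal C_M$.
3. For each $t$ there is a smooth function $f_{i,t}$, determined by $\mu_1,\dots,\mu_{t-1}$ and $x_{i,1},\dots,x_{i,t}$. It equals the loss of example $i$ in a neighborhood of every point with $v\notin\mathcal C_t\cup\dots\cup\mathcal C_M$.

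Chains of hidden directions come from Carmon et al. [2020] and Arjevani et al. [2023]. Peng et al. [2026] encode each direction in weakly biased signs, as we do. We also need every link to use the same $n$ coordinates, since splitting them among the links would weaken the privacy cost. For this we use a moving valley on a backward slope, in the spirit of Hirsch et al. [1989].

Divide a run into *stages*, beginning with stage $1$. Suppose stage $t$ is current when $w_s=(\tau_s,v_s)$ is published, and $v_s\in\mathcal C_t$. Then stage $t$ is *cleared*, we set

$$a_t=\frac{v_s-c_{t-1}}{\|v_s-c_{t-1}\|},$$

and stage $t+1$ becomes current before the visits of round $s$. If stage $t$ is never cleared, set $a_t=0$. The stage boundaries and the vectors $a_t$ are functions of $(\Pi,\mu)$. Let $A_t$ be the set of examples visited during stage $t$, and define the scores

$$\xi_{i,t}=\langle a_t,x_{i,t}-\mu_t\rangle.$$

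The next lemma is a fingerprinting statement [Bun et al., 2014] for the Beta prior of Steinke and Ullman [2017]. It locates the fingerprint on the examples that were actually visited.

**Lemma 8.** Let $\Lambda=20\log N$. Suppose $n\ge C\log N$ and $C\le M\le\sqrt N/128$. With probability at least $1-N^{-2}$, all of the following hold.

1. $\|\bar u_t-u_t\|\le1/32$ for all $t$.
2. If some $v_s$ lies in $\mathcal C_M$, then all $M$ stages are cleared.
3. For every cleared stage $t$ and both choices $A\in\{A_t,[N]\}$,
$$\sum_{i\in A}\xi_{i,t}\ge\frac{M\sqrt n}8-\sqrt{2\Lambda|A|}.$$
4. Every cleared stage has $|A_t|\ge M^2/576$.

Privacy limits these scores from above. An observer who knows the stages in which an example was used can add its scores over those stages alone. Hiding the stages helps only to the extent of their entropy. The argument adapts the selection-bias bound of Russo and Zou [2016].

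**Lemma 9.** Suppose $\Pi$ is $(\epsilon,\delta)$-DP with $\delta\le\epsilon^2$. For every example $i$, every random set $J\subseteq[M]$, and every $\lambda>0$,

$$\mathbb E\sum_{t\in J}\xi_{i,t}\le\frac\lambda2\,\mathbb E|J|+\frac{\mathsf H(J\mid\Pi,\mu)+5\epsilon^2}\lambda+2\delta M\sqrt n.$$

The set $J$ may depend on the data and on the method's coins.

*Proof sketch of Theorem 6.* A gradient below $c/M$ requires all stages to be cleared. By Lemma 8, the visited examples then carry a total score of order $M^2\sqrt n$. By Lemma 9, this total is $O(N\sqrt{E(H+\epsilon^2)})$. Hence $1/M=\Omega(\Gamma_1)$. Summing over all stages instead gives $\Gamma_2$, and counting visits gives $\Gamma_3$. The full proof is in Appendix B.4.

## 5 Conclusions

We have found the optimal trade-off between accuracy, epochs and the secrecy of the data order for smooth non-convex ERM with private iterates. Until the error reaches its floor, doubling the secret bits per example is worth as much as doubling the epochs. At constant $\epsilon$, one reused shuffle gains at most logarithmic factors over a public order, while fresh secrets in every epoch gain a polynomial factor. Higher-order derivatives do not change these conclusions.

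**Limitations.** The lower bound needs the query points to be part of the private output. It does not cover methods that hide their intermediate iterates, so it does not settle the unrestricted minimax rate. The upper bound uses keyed sampling, and we do not prove that uniform permutations attain it. We also leave open the logarithmic factors, the sharp dependence on $G,L,R$, and accuracies below $1/\sqrt N$.

## A Proof of Section 3

The standard facts (F1)–(F5) used below are stated in Appendix C.

### A.1 Privacy

**Proof of Lemma 3.** Work under $P_0$. Realize the $\nu$-th noise vector as $\sigma$ times the increment of a Brownian motion $W$ over $[\nu-1,\nu]$. On that interval set $\Delta^{(j)}(s)=\Delta^{(j)}_\nu$, which is predictable. Define

$$L_j(s)=\exp\Big(\frac1\sigma\int_0^s\langle\Delta^{(j)},dW\rangle-\frac1{2\sigma^2}\int_0^s\|\Delta^{(j)}\|^2\Big),\qquad\bar L=\frac1K\sum_jL_j.$$

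The terminal value of $\bar L$ is $dP/dP_0$.

By (1), the stochastic integral in the exponent of $L_j$ has quadratic variation at most $V/\sigma^2$. By (F3), all the $L_j$ stay below $e$ except with probability $Ke^{-\sigma^2/(2V)}$. The process $\bar L$ is a continuous martingale with

$$d\bar L=\frac1{K\sigma}\Big\langle\sum_jL_j\Delta^{(j)},dW\Big\rangle.$$

If all the $L_j$ stay below $e$, its quadratic variation is at most $e^2V/(K\sigma^2)$, again by (1). So by (F3), the event $\mathcal B=\{|dP/dP_0-1|>a\}$ has $P_0(\mathcal B)\le\beta$.

We also have $\mathbb E_{P_0}L_j^2\le e^{V/\sigma^2}\le e$, and hence $\mathbb E_{P_0}\bar L^2\le e$. Cauchy–Schwarz gives $P(\mathcal B)\le\sqrt{e\beta}$. Thus $\mathcal B$ has probability at most $2\sqrt\beta$ under both laws. Outside $\mathcal B$ we have $|\log(dP/dP_0)|\le2a$. ∎

**Proof of Theorem 4.** The balance test does not involve the data, so fix balanced labels. Each example is used at most $bE/\bar h$ times per period, which gives the epoch bound. Given the labels, $T_i$ is determined by $h$ keys in $[K]$, which gives the secrecy bound.

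Let two datasets differ at example $i$, and condition on the keys of all other examples. The iterates are functions of the released nodes. Fix a period and all releases before it. Let $\Delta_\nu^{(j)}$ be the contribution of example $i$ to node $\nu$ when its key is $j$.

Each use of example $i$ contributes a vector of norm at most $K/N$. For $g_0$ this is the Lipschitz bound. For later steps it follows from smoothness, since steps have length at most $1/m$. Every node lies within one block and every use lies in $r$ nodes. Balance therefore gives

$$\sum_j\|\Delta^{(j)}_\nu\|\le\frac{bK}N\quad\text{for all }\nu,\qquad\sum_\nu\|\Delta^{(j)}_\nu\|\le\frac{rbE}{\bar h}\cdot\frac KN\quad\text{for all }j.$$

Multiplying these bounds proves both parts of (1).

If $h=0$, there is one period. The sensitivity bounds of the nodes are fixed by the labels, and their squares sum to at most $4V$. Privacy follows from (F1).

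If $h\ge1$, set $a=\epsilon/\big(16\sqrt{h\log(N/\delta)}\big)$. Apply Lemma 3 to each dataset. The law $P_0$ is the same for both, because it omits example $i$. The two laws of the period are therefore $(4a,8\sqrt\beta)$-close. For large $C$, our choice of $\sigma$ gives $8\sqrt\beta\le\delta/(2h)$. Keys are independent across periods, so (F2) applies to the $h$ periods with $\delta'=\delta/2$. It gives total parameters

$$4a\sqrt{2h\log(2/\delta)}+32ha^2\le\epsilon\qquad\text{and}\qquad\delta.\qquad∎$$

### A.2 Utility

**Proof of Theorem 5.** We may assume $\gamma\le1$, since $\|\nabla F\|\le1$. Then $1/\gamma\le k\le2/\gamma$.

The two kinds of count in the balance test have means at most $2$ and $4E/\bar h$. There are at most $2N^3$ counts. By (F4), the test fails with probability at most $1/N$. It therefore suffices to analyze the algorithm with the test removed.

Condition on the keys and on all earlier steps. Each example then joins $I$ independently, with probability $1/K$ if $j=0$ and $1/(Km)$ otherwise. So $g_0$ has mean $\nabla F(w_{t,0})$ and variance at most $K/N$. For $j\ge1$, the vector $g_j$ has mean $\nabla F(w_{t,j})-\nabla F(w_{t,j-1})$ and variance at most $K/(Nm)$. These errors are martingale differences. Adding the noise of at most $r$ nodes, the error $e_{t,j}=\hat m_{t,j}-\nabla F(w_{t,j})$ satisfies

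$$\mathbb E\|e_{t,j}\|\le\sqrt{2K/N}+\sigma\sqrt{rd}.$$

As in Cutkosky and Mehta [2020], we have $\langle\nabla F,\hat m/\|\hat m\|\rangle\ge\|\hat m\|-\|e\|\ge\|\nabla F\|-2\|e\|$. Smoothness then gives

$$F(w_{t,j+1})\le F(w_{t,j})-\frac{\|\nabla F(w_{t,j})\|}m+\frac{2\|e_{t,j}\|}m+\frac1{2m^2}.$$

Summing over all $km$ steps and using admissibility,

$$\mathbb E\|\nabla F(\hat w)\|\le\frac3{2k}+2\sqrt{2K/N}+2\sigma\sqrt{rd}.$$

If $E\le k$, then $K\le2k/E$. Hence $K/N\le2k\Gamma_3^3\le4\gamma^2$, and

$$rd\sigma^2=\tilde O\Big(\frac{dk^2}{N^2E(h+\epsilon^2)}+\frac{dk}{\epsilon^2N^2}\Big)=\tilde O\big(k^2\Gamma_1^4+k\Gamma_2^3\big)=\tilde O(\gamma^2).$$

If $E>k$, the algorithm runs with $K=1$ and $h=0$. Then $K/N\le\gamma^2$ and $rd\sigma^2=\tilde O(k\Gamma_2^3)=\tilde O(\gamma^2)$. ∎

## B Proof of Section 4

### B.1 The losses

**Proof of Lemma 7.** Fix a $C^\infty$ function $\chi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Let $\varphi(y)=1-\chi(y-1)$, so that $\varphi=1$ for $y\le1$ and $\varphi=0$ for $y\ge2$. Define a *room* and, for $8\le\theta\le80$, a *door*:

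$$R_t(v)=\varphi\Big(\frac{\|v-c_t\|}{10}\Big),\qquad B_{t,\theta}(v)=\varphi\Big(\frac{\|v-c_{t-1}-\theta u_t\|}{\theta/8}\Big).$$

Note that $B_{t,80}=R_t$. For $\tau=3(t-1)+y$ with $1\le t\le M$ and $y\in[0,3]$, write $z=v-c_{t-1}$ and set

$$q(\tau,v)=\begin{cases}R_{t-1}(v)&y\in[0,1],\\ (1-\chi(y-1))R_{t-1}(v)+\chi(y-1)B_{t,8}(v)&y\in[1,2],\\ B_{t,\,8+72\chi(y-2)}(v)&y\in[2,3],\end{cases}$$

$$p_i(\tau,v)=\chi(y)\,\chi(3-y)\,\varphi\Big(\frac{\|z\|}{20}\Big)\Big(\frac{8M}{\sqrt n}\langle x_{i,t},z\rangle-\frac{\|z\|^2}2\Big).$$

For $\tau\le0$ set $q=R_0$, and for $\tau\ge3M$ set $q=R_M$. In both ranges set $p_i=0$. The pieces join smoothly because $\chi$ is flat at $0$ and $1$. In words, each room shrinks to a door, and the door then moves and grows into the next room. The average of the $p_i$ points toward the door.

Let $\psi(\tau)=\sqrt{1+(\tau+1)^2}$, so that $0.7\le\psi'\le1$ for $\tau\ge0$. Let $\zeta$ be smooth and nondecreasing, equal to $\tau$ on $[-2,3M]$, with values in $[-3,3M+1]$ and first two derivatives bounded by absolute constants. For an absolute constant $\kappa\ge1$ chosen below, define

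$$U_i=\kappa\big(2(\zeta(\tau)+4)\,q-\psi(\tau)\big)+p_i-\tfrac14\sqrt{1+\|v\|^2}.$$

The loss of example $i$ is $-U_i/(C_0M)$.

*Regularity and part 1.* The function $q$ and its first two derivatives are $O(1)$. Since $\|x_{i,t}\|=\sqrt n$, the function $p_i$ and its first two derivatives are $O(M)$. Also $|\zeta|=O(M)$. Hence $\|\nabla U_i\|$, $\|\nabla^2U_i\|_{\mathrm{op}}$ and $\sup U_i-U_i(0)$ are all $O(M)$. Take $C_0$ to exceed the implied constants.

*Part 3.* The closed ball of radius $\theta/2$ about $c_{t-1}+\theta u_t$ lies in $\mathcal C_t$, because its points make an angle of at most $30^\circ$ with $u_t$ as seen from $c_{t-1}$. So all the doors $B_{t,\theta}$, the room $R_t$, and the piece of $p_i$ with index $t+1$ have their $v$-supports in a compact subset of $\mathcal C_t$. Define $f_{i,t}$ by replacing with zero all doors and rooms of index at least $t$, and all pieces of $p_i$ of index greater than $t$.

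*Part 2.* Let $\bar U$ and $\bar p$ be the averages over $i$. The last factor of $\bar p$ is $8\langle\bar u_t,z\rangle-\|z\|^2/2$, and $\|\bar u_t\|\le2$. So $\bar p-\frac14\sqrt{1+\|v\|^2}$ has gradient norm at most an absolute constant $C_1$ that does not depend on $\kappa$. We show that $\|\nabla\bar U\|\ge1/5$ in four cases.

*Case $\tau\le0$.* If $\|v\|\le10$, then $q=1$ and $\partial_\tau\bar U=\kappa(2\zeta'-\psi')\ge0.7\kappa$. Here we used $\zeta'=1$ on $[-2,0]$ and $\psi'\le-0.7$ for $\tau\le-2$. If $\|v\|>10$, move $v$ toward the origin. This does not decrease $q$, and it increases the last term of $\bar U$ at rate at least $1/5$.

*Case $\tau\ge3M$.* Since $v\notin\mathcal C_M$, we have $q=0$ nearby. So $|\partial_\tau\bar U|\ge0.7\kappa$.

*Case $y\in[0,1]\cup[2,3]$.* Here $q=\varphi(\|v-o(\tau)\|/\rho(\tau))$, with $1\le\rho\le10$ and with $o',\rho'$ bounded by absolute constants. If $q\in[1/4,3/4]$, then $\|\nabla_vq\|\ge c$, so $\|\nabla_v\bar U\|\ge8c\kappa-C_1$. Otherwise take the direction

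$$e=\big(1,\ o'+\rho'(v-o)/\rho\big)\ \text{ if }q>0,\qquad e=(1,0)\ \text{ if }q=0.$$

Then $\|e\|\le C$ and $\partial_eq=0$. Consequently

$$|\partial_e\bar U|\ge\kappa|2q-\psi'|-C_1\|e\|\ge0.2\kappa-C_1\|e\|.$$

Both alternatives give $\|\nabla\bar U\|\ge1$ once $\kappa$ is large.

*Case $y\in[1,2]$.* Here $\partial_\tau\bar p=0$. If $\|z\|\ge20$, the room and the door both vanish, and $\partial_\tau\bar U=-\kappa\psi'$. If $\|z-8u_t\|\le1$, both equal $1$, and $\partial_\tau\bar U=\kappa(2-\psi')\ge\kappa$.

Otherwise move $v$ in the direction $e=(8u_t-z)/\|8u_t-z\|$. The door does not decrease. Neither does the room: its gradient is a nonnegative multiple of $-z$ and vanishes unless $\|z\|\ge10$, where $\langle-z,8u_t-z\rangle>0$. Therefore

$$\partial_e\bar U\ge\langle8\bar u_t-z,e\rangle-\tfrac14\ge1-8\|\bar u_t-u_t\|-\tfrac14\ge\tfrac12.\qquad∎$$

### B.2 Fingerprints

**Proof of Lemma 8.** Define an *ideal run* with the same data, coins and stage rule. While stage $t\le M$ is current, it answers visits to example $i$ using $f_{i,t}$ from Lemma 7. After the last stage it uses the true losses. We extend the method arbitrarily to answer sequences on which it is undefined. We bound four kinds of failure for the ideal run.

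*(a) Norms.* By (F5), the variables $M\mu_{t,l}$ are independent and sub-Gaussian with variance proxy $1$. Their variance is $M^2/(M^2+1)$. Bernstein's inequality gives

$$\big|M\|\mu_t\|/\sqrt n-1\big|\le1/64$$

except with probability $2e^{-cn}$. On this event, if $v\in\mathcal C_t$, then the unit vector $a$ along $v-c_{t-1}$ satisfies

$$\langle a,\mu_t\rangle\ge\frac{\sqrt n}{4M}.\tag{2}$$

*(b) Early hits.* Before stage $t$ becomes current, the ideal run does not use $\mu_t$ or any $x_{i,t}$. The point $c_{t-1}$ does not depend on them either. So for a point published during an earlier stage, (2) has probability at most $e^{-n/32}$.

Suppose no such early hit occurs. Then, whenever visits are made during stage $t$, no published point lies in $\mathcal C_t\cup\dots\cup\mathcal C_M$. By Lemma 7(3) and induction on the rounds, the real and ideal runs coincide, including all higher derivatives. Part 2 follows.

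*(c) Partial sums.* List the examples in order of first visit during stage $t$, followed by the remaining ones in index order. Each index is selected before its vector $x_{i,t}$ has been used. So given $\mu$, the listed vectors are independent with their original law. By (F5), the sum of the first $j$ centered vectors has norm at most $2\sqrt{nj}$, except with probability $(\sqrt2/e)^n$. Taking all $j\le N$ gives

$$\Big\|\sum_{i\in A}(x_{i,t}-\mu_t)\Big\|\le2\sqrt{n|A|}\qquad\text{for }A\in\{A_t,[N]\}.\tag{3}$$

Together with (a), this gives $\|\bar u_t-u_t\|\le2M/\sqrt N+1/64\le1/32$, which is part 1.

*(d) Posterior concentration.* Fix $t$, and modify the ideal run so that stage $t$ is never cleared. The modified run agrees with the ideal run up to and including the publication that clears stage $t$. It depends on $\mu_t$ only through the vectors $x_{i,t}$ of the examples visited during stage $t$.

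Fix a round $s$. Condition on $\mu_1,\dots,\mu_{t-1}$ and on the modified run up to the publication of $w_s$. Let $A$ be the set visited so far in stage $t$, and let $a$ be the unit vector along $v_s-c_{t-1}$, or zero if these points coincide. By conjugacy, the coordinates of $(1+\mu_t)/2$ are independent Beta variables with parameter sum $M^2+|A|$. The conditional mean of $\mu_t$ is

$$\hat\mu=\frac1{M^2+|A|}\sum_{i\in A}x_{i,t}.$$

The same holds with $A=[N]$ if we also condition on all the $x_{i,t}$. In either case,

$$\sum_{i\in A}\langle a,x_{i,t}-\mu_t\rangle=M^2\langle a,\mu_t\rangle+(M^2+|A|)\langle a,\hat\mu-\mu_t\rangle.$$

By (F5), the last term is at least $-\sqrt{2\Lambda(M^2+|A|)}$ except with probability $e^{-\Lambda}$. Take a union bound over $s$ and evaluate at the clearing round, where (2) holds. This gives

$$\sum_{i\in A}\xi_{i,t}\ge\frac{M\sqrt n}4-M\sqrt{2\Lambda}-\sqrt{2\Lambda|A|}.$$

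Part 3 follows because $n\ge128\Lambda$. Combining part 3 with (3) gives $M\sqrt n/8\le3\sqrt{n|A_t|}$, which is part 4.

In total we excluded $O(N^{11})$ events, each of probability at most $N^{-20}$ when $n\ge C\log N$. ∎

### B.3 Privacy

**Proof of Lemma 9.** Let $X=(x_{i,t})_t$, and let $P$ be the law of $(X,\Pi,\mu)$. Let $P'$ be the law of $(X,\Pi',\mu)$, where $\Pi'$ is produced after resampling example $i$ given $\mu$. The two datasets are always neighbors, so $P$ and $P'$ are $(\epsilon,\delta)$-close. They give the same marginal law to the last two components.

Let $\pi(\cdot)$ be the conditional law of $J$ given $(\Pi,\mu)$. Define the following function of $(X,\Pi,\mu)$:

$$Z=\sum_{B\subseteq[M]}\pi(B)\exp\Big(\lambda\sum_{t\in B}\xi_{i,t}-\frac{\lambda^2|B|}2\Big).$$

Keep only the term $B=J$, take logarithms, and average. This gives

$$\lambda\,\mathbb E\sum_{t\in J}\xi_{i,t}\le\frac{\lambda^2}2\mathbb E|J|+\mathsf H(J\mid\Pi,\mu)+\mathbb E_P\log Z.\tag{4}$$

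Under $P'$, the vectors in $X$ are independent of the transcript given $\mu$. Since $\|a_t\|\le1$, Hoeffding's lemma gives $\mathbb E_{P'}Z\le1$. Also $|\xi_{i,t}|\le2\sqrt n$, so $\log Z\le2\lambda M\sqrt n$ always.

Let $p,p'$ be densities of $P,P'$, and set $\varrho=\min(p/p',e^\epsilon)$. Closeness gives

$$\int(p-\varrho p')\le\delta,\qquad\mathbb E_{P'}(e^{-\epsilon}-\varrho)_+\le\delta.$$

We use three elementary inequalities, the last of which needs $0\le\varrho\le e^\epsilon$ and $\epsilon\le1$:

$$\varrho\log Z\le\varrho\log\varrho-\varrho+Z,\qquad\varrho\log\varrho-\varrho+1\le(\varrho-1)^2,\qquad(\varrho-1)^2\le3\epsilon^2+2(e^{-\epsilon}-\varrho)_+.$$

They yield

$$\mathbb E_P\log Z\le\mathbb E_{P'}[\varrho\log Z]+2\delta\lambda M\sqrt n\le3\epsilon^2+2\delta+2\delta\lambda M\sqrt n.$$

Substitute this into (4) and use $\delta\le\epsilon^2$. ∎

### B.4 Utility

**Proof of Theorem 6.** Set $M=\lceil C_2/\min(1,\Gamma)\rceil$ for a large absolute constant $C_2$. If the constant $C$ in the theorem is large enough, then $M\le\sqrt N/128$. Since $\epsilon^2\ge N^{-2/5}$, we also have $\delta\le\epsilon^2$ and

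$$\Lambda M\le\epsilon^2N.\tag{5}$$

Draw the dataset as in Section 4. Suppose, for a contradiction, that all stages are cleared with probability at least $1/2$. We bound $M\Gamma_j$ for $j=1,2,3$.

*The term $\Gamma_1$.* Let $J_i=\{t\le M:i\in A_t\}$. It is a function of $(T_i,\Pi,\mu)$, and $|J_i|\le|T_i|$. Hence

$$\sum_i\mathsf H(J_i\mid\Pi,\mu)\le NH,\qquad\sum_t|A_t|=\sum_i|J_i|\le NE.$$

Let $Y=\sum_i\sum_{t\in J_i}\xi_{i,t}$. Sum Lemma 9 over $i$, optimize $\lambda$, and use $\delta\le1/N$:

$$\mathbb EY\le N\sqrt{2E(H+5\epsilon^2)}+2M\sqrt n.$$

For the other direction, stages that are not cleared contribute zero, and $|Y|\le2NM\sqrt n$ always. Lemma 8(3) and Cauchy–Schwarz give

$$\mathbb EY\ge\frac{M^2\sqrt n}{20}-\sqrt{2\Lambda MNE}.$$

By (5), the subtracted term is at most $\epsilon N\sqrt{2E}$. Since $M\ge80$, we conclude that $M^2\sqrt n\le CN\sqrt{E(H+\epsilon^2)}$. That is, $M\Gamma_1=O(1)$.

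*The term $\Gamma_2$.* Repeat the argument with $J_i=[M]$, which has zero entropy, and with $A=[N]$ in Lemma 8(3):

$$\frac{M^2\sqrt n}{20}-M\sqrt{2\Lambda N}\le\epsilon N\sqrt{10M}+2M\sqrt n.$$

By (5), this gives $M^{3/2}\sqrt n\le C\epsilon N$. That is, $M\Gamma_2=O(1)$.

*The term $\Gamma_3$.* With positive probability, all stages are cleared and Lemma 8(4) holds. So $M^3/576\le NE$, and $M\Gamma_3=O(1)$.

The three implied constants do not depend on $C_2$, while $M\Gamma\ge C_2$. This is a contradiction for large $C_2$.

Hence, with probability at least $1/2-N^{-2}\ge1/3$, the event of Lemma 8 holds and some stage is not cleared. In that case no published point lies in $\mathcal C_M$, and Lemma 7(2) gives $\|\nabla F(w_s)\|\ge c/M$ for every $s$. By averaging, some fixed dataset has this property with probability at least $1/3$. ∎

## C Technical Lemmas

We use the following standard facts.

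**(F1) Gaussian composition** [Mironov, 2017]. Release adaptively chosen vectors with $\mathcal N(0,\sigma^2I)$ noise. Suppose their $\ell_2$-sensitivities have fixed bounds whose squares sum to $2\rho\sigma^2$. Then the release is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

**(F2) Advanced composition** [Dwork et al., 2010b]. For $\epsilon_1\le1$ and $\delta'>0$, an adaptive composition of $h$ mechanisms that are each $(\epsilon_1,\delta_1)$-DP is

$$\big(\epsilon_1\sqrt{2h\log(1/\delta')}+2h\epsilon_1^2,\ \ h\delta_1+\delta'\big)\text{-DP}.$$

**(F3) Exponential martingale inequality.** Let $X$ be a continuous local martingale with $X_0=0$. The probability that $\sup X\ge a$ while its total quadratic variation is at most $v$ is at most $e^{-a^2/(2v)}$.

**(F4) Chernoff bound.** If $X$ is a sum of independent indicators and $y\ge6\,\mathbb EX$, then $\Pr[X\ge y]\le2^{-y}$.

**(F5) Sub-Gaussian variables.** A centered variable $Y$ has variance proxy $v$ if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2v/2}$ for all $\lambda$. In that case $\Pr[Y\ge y]\le e^{-y^2/(2v)}$ and $\mathbb Ee^{Y^2/(4v)}\le\sqrt2$. A variable in $[-1,1]$ has proxy $1$ after centering, by Hoeffding's lemma. If $B\sim\mathrm{Beta}(a,b)$, then $2(B-\mathbb EB)$ has proxy $1/(a+b+1)$ [Marchal and Arbel, 2017].
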